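# A Dichotomy for Unfounded Sets of Normal Hybrid MKNF Knowledge Bases over Linear Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The well-founded operators of Ji, Liu and You extend a partial partition of a normal hybrid MKNF knowledge base by falsifying its greatest unfounded set. Killen and You showed that recognizing unfounded atoms is coNP-hard when the ontology is part of the input. A solver, however, works with one ontology and many partitions. In this paper, we ask which fixed ontologies permit exact propagation in polynomial time. We answer the question for *linear* ontologies, that is, $\mathcal{ELH}$ ontologies in normal form without conjunction and $\top$. For each of them, recognizing unfounded atoms is either in P or coNP-complete, and a decidable condition tells which. The tractable cases include recursive ontologies that are not first-order rewritable. In addition, we prove coNP-completeness for every $\mathcal{EL}$ ontology with an atomic query that has no linear Datalog rewriting, and for every $\mathcal{EL}^+$ ontology with recursive role chains. In the hard cases, no sound polynomial-time propagator falsifies all unfounded atoms unless P = NP.

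**Keywords:** Hybrid MKNF, Unfounded set, Constraint propagation, Complexity dichotomy.

## 1 Introduction

Hybrid MKNF knowledge bases (Motik and Rosati 2010) let nonmonotonic rules and a description logic ontology draw conclusions from each other. To compute their models by DPLL-style search, Ji et al. (2017) introduced unfounded sets for normal knowledge bases and built two propagators on them, the well-founded operators $W_{\mathcal K}$ and $E_{\mathcal K}$.

Their definition is designed for the arbitrary partitions that arise during search. A set of rule heads can support an atom only if, together with the ontology and the true atoms, it entails no atom that has been assigned false. Rule heads can therefore be incompatible even when the ontology contains no negation.

Ji et al. proposed a polynomial fixpoint construction for the greatest unfounded set. Killen and You (2021) showed that it is only an approximation and that the exact problem is coNP-hard. Their reduction writes a 3SAT instance into the ontology, so it does not tell us what happens for the ontology of a given application.

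In this paper, we fix the ontology and let the rules and the partition vary. The complexity turns out to be sensitive to small changes:

| Ontology | Recognizing unfounded atoms |
|---|---|
| $\mathcal O_1=\{\exists r.A\sqsubseteq A\}$ | in P |
| $\mathcal O_2=\mathcal O_1\cup\{\exists r.B\sqsubseteq B\}$ | coNP-complete |
| $\mathcal O_3=\mathcal O_2\cup\{B\sqsubseteq A\}$ | in P |

Entailment amounts to graph reachability in all three cases. Thus neither the complexity of entailment nor first-order rewritability explains the difference. Our main contributions are as follows.

- We define a decidable property of linear ontologies, called *tameness*, and prove that recognizing unfounded atoms is coNP-complete for every linear ontology that is not tame.
- For every tame linear ontology, we compute the greatest unfounded set exactly in polynomial time. This makes $W_{\mathcal K}$ and $E_{\mathcal K}$ polynomial as well.
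- We show that two other forms of recursion always give coNP-completeness: recursion in $\mathcal{EL}$ that linear Datalog cannot express, and recursive role chains in $\mathcal{EL}^+$. One transitive role suffices.

The lower bounds apply to every sound propagator that falsifies all unfounded atoms. We close with related work and open questions. The proofs are given in Appendix A.

## 2 Preliminaries

### 2.1 Hybrid MKNF knowledge bases

A ground normal hybrid MKNF knowledge base $\mathcal K=(\mathcal O,\mathcal P)$ consists of an ontology $\mathcal O$ and a finite set $\mathcal P$ of rules

$$\mathbf K a\leftarrow \mathbf K b_1,\dots,\mathbf K b_m,\ \mathbf{not}\,c_1,\dots,\mathbf{not}\,c_n,$$

where all atoms are ground and function-free. The *head* of this rule is $a$, its *positive body* is $\{b_1,\dots,b_m\}$, and its *negative body* is $\{c_1,\dots,c_n\}$. We identify $\mathbf Ka$ with $a$ and write $\mathsf{KA}(\mathcal K)$ for the set of atoms in $\mathcal P$. A *partial partition* is a pair $(T,F)$ of disjoint subsets of $\mathsf{KA}(\mathcal K)$.

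We use the following characterization (Motik and Rosati 2010). A set $T^*\subseteq\mathsf{KA}(\mathcal K)$ is the set of true $\mathbf K$-atoms of an MKNF model iff

- $\mathcal O\cup T^*$ is consistent, and
- $T^*$ is the least subset of $\mathsf{KA}(\mathcal K)$ closed under entailment with $\mathcal O$ and under the rules whose negative bodies are disjoint from $T^*$.

### 2.2 Unfounded sets and well-founded operators

A rule is *blocked* by $(T,F)$ if its positive body meets $F$ or its negative body meets $T$.

**Definition 2.1** (Ji et al. 2017). A set $X\subseteq\mathsf{KA}(\mathcal K)$ is *unfounded* w.r.t. $(T,F)$ if the following holds for all $a\in X$ and $R\subseteq\mathcal P$. If $\mathcal O\cup T\cup head(R)$ is consistent, entails $a$, and entails no member of $F$, then some rule in $R$ is blocked or has a positive body that meets $X$.

The greatest unfounded set is denoted by $U_{\mathcal K}(T,F)$. The operator $W_{\mathcal K}$ repeatedly adds this set to $F$ and adds the immediate consequences of the rules and the ontology to $T$. The operator $E_{\mathcal K}$ also applies unit propagation to the rules. We read both iterations cumulatively, keeping assigned values and stopping at a conflict. They then take linearly many rounds.

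Both operators are *sound*: every MKNF model that agrees with the input partition agrees with the output (Ji et al. 2017, Theorem 4.1).

For a fixed $\mathcal O$, the problem $\mathrm{UNF}(\mathcal O)$ is to decide, given $\mathcal P$, $(T,F)$ and $a$, whether $a\in U_{\mathcal K}(T,F)$. Supplying an ABox with the input changes none of our results, since it can be added to $T$ in every entailment test.

### 2.3 Linear ontologies

$\mathcal{EL}$ concepts are built from concept names and $\top$ by $\sqcap$ and $\exists r$. An $\mathcal{EL}$ ontology is a finite set of inclusions between such concepts. An $\mathcal{EL}^+$ ontology may also contain role inclusions $r_1\circ\dots\circ r_k\sqsubseteq r$ with $k\ge1$. These ontologies are consistent with every set of atoms, and entailment is polynomial (Baader et al. 2005).

An ontology is *linear* if its axioms have the forms

$$A\sqsubseteq B,\qquad \exists r.A\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,\qquad r\sqsubseteq s,$$

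where $A,B$ are concept names and $r,s$ are role names.

Let $Q$ be the set of concept names of a linear ontology $\mathcal O$. For $p,q\in Q$ and a role $r$ of $\mathcal O$, write

- $p\xrightarrow{\varepsilon}q$ if $\mathcal O\models q\sqsubseteq p$, and
- $p\xrightarrow{r}q$ if $\mathcal O\models\exists r.q\sqsubseteq p$.

For a longer word $w$ of roles, $\xrightarrow{w}$ is defined by composition. A sequence of names witnessing $p\xrightarrow{w}q$ is a *run*. For $X\subseteq Q$, put

$$Xr=\{q\mid p\xrightarrow{r}q\text{ for some }p\in X\},\qquad rX=\{p\mid p\xrightarrow{r}q\text{ for some }q\in X\}.$$

Both operations extend to words by iteration.

We view an atom $r(x,y)$ as an edge from $x$ to $y$. A *derivation* of $p(x)$ in a set $D$ of atoms is a walk in $D$ from $x$ to some $y$, with label $w$, together with an assertion $q(y)\in D$ such that $p\xrightarrow{w}q$.

Every axiom has at most one concept premise, and anonymous individuals have no edges to named ones. The canonical model therefore gives the following standard facts. For $p\in Q$, the atom $p(x)$ follows from $\mathcal O\cup D$ iff it has a derivation in $D$. Any other entailed atom follows from $\mathcal O$ and a single atom of $D$.

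## 3 Unfounded Sets over a Fixed Ontology

In this section, we first separate the contribution of the ontology from that of the rules. We then define tameness and state the dichotomy.

### 3.1 Selecting a support

**Definition 3.1.** An instance of $\mathrm{SEL}(\mathcal O)$ is a tuple $(D,C,F,g)$ consisting of finite sets of *given*, *candidate* and *forbidden* atoms, and a *goal* atom. A set $S\subseteq C$ is *admissible* if $\mathcal O\cup D\cup S$ is consistent and entails no member of $F$. It is a *solution* if $\mathcal O\cup D\cup S$ also entails $g$. The problem asks whether a solution exists.

Note that subsets of admissible sets are admissible.

**Proposition 3.1.** *Suppose that consistency and atomic entailment for $\mathcal O\cup D$ are decidable in time polynomial in $D$. Then $\mathrm{UNF}(\mathcal O)$ is in coNP, and the following hold for knowledge bases with ontology $\mathcal O$.*

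1. *If $\mathrm{SEL}(\mathcal O)$ is in P, then $U_{\mathcal K}$, $W_{\mathcal K}$ and $E_{\mathcal K}$ are computable in polynomial time.*
2. *If $\mathrm{SEL}(\mathcal O)$ is NP-hard, then $\mathrm{UNF}(\mathcal O)$ is coNP-complete. Moreover, unless P = NP, no sound polynomial-time propagator always falsifies all of $U_{\mathcal K}(T,F)$.*

One tractable case is immediate. If every atom entailed by a consistent set is entailed by at most $k$ of its members, for a fixed $k$, it suffices to try the candidate sets of size at most $k$. This covers DL-Lite$_{\mathcal R}$, with $k=1$. Recursion calls for a different method.

**Example 1.** Take $\mathcal O_1$. Let $\mathcal P$ contain $\mathbf Kh\leftarrow\mathbf{not}\,\bar h$ and $\mathbf K\bar h\leftarrow\mathbf{not}\,h$, with $\bar h$ fresh, for each $h\in\{r(a,b),r(b,c),A(c)\}$. Add the rules $\mathbf KA(a)\leftarrow\mathbf KA(a)$ and $\mathbf KA(b)\leftarrow\mathbf KA(b)$.

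The atom $A(a)$ is unfounded w.r.t. $(\emptyset,\{A(b)\})$, because its only noncircular support also entails $A(b)$. The *Atmost* construction of Ji et al. tests each head separately, accepts all three, and fails to falsify $A(a)$.

### 3.2 Tame ontologies

We describe a position on a long derivation by three things:

- the name $q$ being derived there;
- a set $N$ containing every name that would complete the derivation there;
- a set $M$ containing every name that holds there.

**Definition 3.2.** A *configuration* is a triple $(q,N,M)$ with $N,M\subseteq Q$ and $q\in N\cap M$. There is an *$r$-step* from $(q,N,M)$ to $(q',N',M')$ if

$$q\xrightarrow{r}q',\qquad Nr\subseteq N',\qquad rM'\subseteq M.$$

A step is *recurrent* if it lies on a cycle of steps. A step $e$ *precedes* a step $e'$ if some sequence of consecutive steps contains $e$ and, later, $e'$.

Along a sequence of steps, a run that starts inside the $N$-component stays inside the $N$-components. A run that starts outside the $M$-component stays outside the $M$-components.

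Hence a name outside $M$ can be forbidden without harming the derivation. A name in $M\setminus N$ can be asserted without completing it early. Two edges become incompatible when they connect a forbidden name to one that holds.

**Definition 3.3.** Let $e$ be a recurrent $r$-step with source $(q,N,M)$, and let $e'$ be a recurrent $r'$-step with target $(q',N',M')$. Suppose that one of them precedes the other. We say that $e$ *threatens* $e'$ *via* a word $w$ if

$$p\xrightarrow{\,r\,w\,r'\,}p'\quad\text{for some }p\in Q\setminus M\text{ and }p'\in\{q'\}\cup(M'\setminus N').$$

The ontology is *tame* if every such threat satisfies all of the following:

- **(T1)** $w$ is empty.
- **(T2)** $e$ does not precede $e'$.
- **(T3)** The $N$-component of the source of $e'$ meets the $M$-component of the target of $e$.

Informally, a tame ontology allows two repeatable edges to be incompatible only when a derivation returns to an individual it has already visited, and the resulting cycle can be cut out.

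There are at most $|Q|4^{|Q|}$ configurations, and threats are found by reachability tests on $Q$. Tameness is therefore decidable in exponential time.

### 3.3 The dichotomy

**Theorem 3.1.** *Let $\mathcal O$ be a fixed linear ontology.*

1. *If $\mathcal O$ is tame, then $\mathrm{SEL}(\mathcal O)$ and $\mathrm{UNF}(\mathcal O)$ are in P, and $W_{\mathcal K}$ and $E_{\mathcal K}$ are computable in polynomial time.*
2. *Otherwise, $\mathrm{SEL}(\mathcal O)$ is NP-hard and $\mathrm{UNF}(\mathcal O)$ is coNP-complete.*

**Example 2.** Consider the ontologies of the introduction.

For $\mathcal O_1$, every configuration has $M=Q$. There are no threats.

For $\mathcal O_2$, let $c_1=(A,\{A\},\{A,B\})$ and $c_2=(A,\{A\},\{A\})$. Each has a loop, and there is a step from $c_1$ to $c_2$. The loop at $c_2$ threatens the loop at $c_1$ via $w=r$, with $p=p'=B$. So (T1) fails.

For $\mathcal O_3$, the transitions are $A\xrightarrow{r}A$, $A\xrightarrow{r}B$ and $B\xrightarrow{r}B$. The source of any step has $A\in M$, so a threat requires $p=p'=B$ and $q=A$. The target of any step has $B\in N'$, so it also requires $q'=B$. Now $e'$ cannot precede $e$, as no run leads from $B$ to $A$. Nor can $e$ precede $e'$, as this would give $B\in M$. Thus $\mathcal O_3$ is tame.

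The next example shows that a tame ontology can have threats.

**Example 3.** Let $\mathcal O_4$ consist of

$$\exists r.A\sqsubseteq A,\quad \exists s.B\sqsubseteq B,\quad B\sqsubseteq A,\quad \exists r.C_0\sqsubseteq C_1,\quad \exists s.C_1\sqsubseteq C_2.$$

The recurrent steps are $r$-steps with name $A$ and $s$-steps with name $B$. All threats come from $C_2\xrightarrow{sr}C_0$, so (T1) and (T2) hold. The name $B$ witnesses (T3).

## 4 Computing Greatest Unfounded Sets

We now solve $\mathrm{SEL}(\mathcal O)$ for a tame ontology. Put

$$c=|Q|\,8^{|Q|},\qquad d=|Q|\,2^{|Q|}.$$

First remove from $C$ every atom of $D$ and every $h$ for which $\{h\}$ is not admissible. This does not affect whether a solution exists.

The algorithm tries all small sets $G\subseteq C$. Given $G$, call the edges in $D\cup G$ *free* and those in $C\setminus G$ *costly*. For an individual $x$, define

$$\begin{aligned}
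Y(x)&=\{p\in Q\mid \mathcal O\cup D\cup G\models p(x)\},\\
Z(x)&=\{p\in Q\mid \mathcal O\cup D\cup G\cup\{p(x)\}\text{ entails a member of }F\}.
\end{aligned}$$

An ordered pair of costly edges $r(x,y)$, $r'(y,z)$ is a *clash* if $p\xrightarrow{rr'}p'$ for some $p\in Z(x)$ and $p'\in Y(z)$.

The *search graph* has the vertices $(x,N,H)$, where $x$ is an individual and $N,H\subseteq Q$. For every edge $r(x,y)\in D\cup C$ and all $N,H\subseteq Q$, it has an arc

$$(x,\ N,\ rH)\longrightarrow(y,\ Nr,\ H).$$

The arc is costly if its edge is. Its *signature* is $(N,r,H,Z(x),Y(y))$.

> **Algorithm 1: $select(D,C,F,g)$**
>
> For each $G\subseteq C$ with $|G|\le c+d$, and each list of at most $c$ triples $(v_t,v'_t,\Sigma_t)$ of two vertices and a set of signatures:
>
> 1. Set $X:=\emptyset$.
> 2. For each $t$ in order, consider the paths from $v_t$ to $v'_t$ whose costly arcs have signatures in $\Sigma_t$ and whose costly edges do not clash, in either order, with an edge in $X$. Find one with the fewest costly arcs and add its costly edges to $X$. If there is none, abandon this choice.
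> 3. If $G\cup X$ is a solution, return **true**.
>
> Return **false**.

**Theorem 4.1.** *For every fixed tame linear ontology $\mathcal O$, Algorithm 1 decides $\mathrm{SEL}(\mathcal O)$ in polynomial time.*

The main point of the proof is that a shortest path chosen in line 2 cannot clash with the later part of a minimum solution. If it did, (T3) would produce a smaller solution.

## 5 Other Forms of Recursion

Linear ontologies derive concept atoms along paths. Outside this class, recursion can also branch or derive role atoms. The following results need no normal form.

**Theorem 5.1.** *Let $\mathcal O$ be an $\mathcal{EL}$ ontology under which some query $B(x)$, with $B$ a concept name, is not rewritable into linear Datalog. Then $\mathrm{SEL}(\mathcal O)$ is NP-hard and $\mathrm{UNF}(\mathcal O)$ is coNP-complete.*

The ontology $\{\exists r.A\sqcap\exists s.A\sqsubseteq A\}$ is an example. By the classification of Lutz and Sabellek (2022), the theorem implies that, unless P = NP, an $\mathcal{EL}$ ontology has tractable unfounded sets only if all its atomic queries are in NL.

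For a role $r$, let $L(r)$ be the set of words obtained from $r$ by repeatedly replacing the right side of a role inclusion by its left side. The ontology has *recursive role chains* if some $L(r)$ is infinite.

**Theorem 5.2.** *Let $\mathcal O$ be an $\mathcal{EL}^+$ ontology with recursive role chains. Then $\mathrm{SEL}(\mathcal O)$ is NP-hard and $\mathrm{UNF}(\mathcal O)$ is coNP-complete.*

In particular, this holds whenever $\mathcal O$ contains $r\circ r\sqsubseteq r$.

## 6 Related Work and Discussion

**Unfounded sets and propagation**

The closest result is the coNP lower bound of Killen and You (2021). It uses a non-Horn ontology that grows with the instance, and it holds at the empty partition. Our bounds use fixed ontologies without negation, and they depend on the false atoms. Indeed, when $F=\emptyset$, every candidate set is admissible for an $\mathcal{EL}^+$ ontology. The hardness found here comes from applying the operator to arbitrary partitions, which was the purpose of Ji et al. (2017).

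Killen and You also give conditions under which their polynomial approximation is exact. That approximation misses the unfounded atom of Example 1, so it does not yield our upper bound even for $\mathcal O_1$.

**Classifications of individual ontologies**

We follow Lutz and Wolter (2017) and Lutz and Sabellek (2022) in classifying ontologies one at a time. With $D=F=\emptyset$, the selection problem is brave entailment. Its tractability for first-order rewritable languages is due to Bienvenu and Rosati (2013), and the observation after Proposition 3.1 is of the same kind.

For probabilistic evaluation and Shapley values, the known classifications put the unbounded queries on the hard side (Amarilli and Ceylan 2022; Bienvenu et al. 2024). Theorem 3.1 divides the unbounded cases. Duplicating individuals of a minimal support, as we do for Section 5, also appears in the reductions of Bienvenu et al. (2024).

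**Path problems**

Our lower bound adapts the idea behind the hardness of paths avoiding forbidden pairs (Gabow et al. 1976). The added difficulty is that the edges expressing a forbidden pair can themselves provide new derivations of the goal.

Algorithm 1 borrows its outline from the trichotomy of Bagan et al. (2020) for regular simple paths: guess a bounded part of a solution, then fill the gaps with shortest paths. In their problem, a conflict is a repeated vertex. Here a conflict is another derivation, which may be arbitrarily long and may use edges outside the chosen path. Claims 2 and 3 in the proof of Theorem 4.1 reduce such conflicts to pairs of adjacent edges.

## 7 Conclusion and Future Work

We classified all linear ontologies by the complexity of recognizing unfounded atoms in normal hybrid MKNF knowledge bases. We also proved coNP-completeness for $\mathcal{EL}$ ontologies beyond linear Datalog and for $\mathcal{EL}^+$ ontologies with recursive role chains.

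We have not obtained a dichotomy for all of $\mathcal{EL}$. The remaining ontologies have linear Datalog rewritings but use conjunction, $\top$ or nested restrictions. Disjointness axioms are not covered either. Finally, the exponent of Algorithm 1 grows quickly with the ontology, and a practical propagator would need a smaller one.

## References

Amarilli, A. and Ceylan, İ. İ. 2022. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *Logical Methods in Computer Science* 18(1).

Baader, F., Brandt, S., and Lutz, C. 2005. Pushing the EL envelope. In *Proc. IJCAI*.

Bagan, G., Bonifati, A., and Groz, B. 2020. A trichotomy for regular simple path queries on graphs. *Journal of Computer and System Sciences* 108.

Bienvenu, M., Figueira, D., and Lafourcade, P. 2024. Shapley value computation in ontology-mediated query answering. In *Proc. KR*. arXiv:2407.20058.

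Bienvenu, M. and Rosati, R. 2013. Tractable approximations of consistent query answering for robust ontology-based data access. In *Proc. IJCAI*.

Gabow, H. N., Maheshwari, S. N., and Osterweil, L. J. 1976. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2(3).

Ji, J., Liu, F., and You, J.-H. 2017. Well-founded operators for normal hybrid MKNF knowledge bases. *Theory and Practice of Logic Programming* 17(5–6). arXiv:1707.01959.

Killen, S. and You, J.-H. 2021. Unfounded sets for disjunctive hybrid MKNF knowledge bases. In *Proc. KR*. arXiv:2102.13162.

Lutz, C. and Sabellek, L. 2022. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. *Artificial Intelligence* 308. arXiv:1904.12533.

Lutz, C. and Wolter, F. 2017. The data complexity of description logic ontologies. *Logical Methods in Computer Science* 13(4).

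Motik, B. and Rosati, R. 2010. Reconciling description logics and rules. *Journal of the ACM* 57(5).

## Appendix A Proofs

### Proposition 3.1

*Proof.* For $X\subseteq\mathsf{KA}(\mathcal K)$, let $C(X)$ be the set of heads of unblocked rules whose positive bodies are contained in $X$. Define

$$V(X)=\{a\in\mathsf{KA}(\mathcal K)\mid (T,C(X),F,a)\text{ has a solution}\}.$$

This operator is monotone. By Definition 2.1, a set is unfounded iff its complement $X$ satisfies $V(X)\subseteq X$. Hence

$$U_{\mathcal K}(T,F)=\mathsf{KA}(\mathcal K)\setminus\mathrm{lfp}(V).$$

This proves item 1. Membership in $\mathrm{lfp}(V)$ is certified by a list of distinct atoms, each with a solution using only rules whose positive bodies occur earlier in the list. So $\mathrm{UNF}(\mathcal O)$ is in coNP.

For item 2, take an instance $(D,C,F,g)$. We may assume $D\cap F=\emptyset$, since otherwise it has no solution. Let $\mathcal P$ consist of

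- $\mathbf Ka\leftarrow$ for $a\in D$;
- $\mathbf Kh\leftarrow\mathbf{not}\,\bar h$ and $\mathbf K\bar h\leftarrow\mathbf{not}\,h$ for $h\in C$, where $\bar h$ has a fresh predicate;
- $\mathbf Kb\leftarrow\mathbf Kb$ for $b\in F\cup\{g\}$.

Use the partition $(D,F)$. Until $g$ enters the iteration of $V$, the available heads are the atoms of $D\cup C$ and the irrelevant atoms $\bar h$. Thus $g\in U_{\mathcal K}(D,F)$ iff there is no solution.

If $S$ is a solution, let $T^*$ consist of the atoms of $\mathsf{KA}(\mathcal K)$ entailed by $\mathcal O\cup D\cup S$, together with $\bar h$ for each $h\in C$ that is not entailed. By Section 2.1, $T^*$ determines an MKNF model. This model agrees with $(D,F)$ and makes $g$ true, so no sound propagator falsifies $g$. A sound propagator that falsifies all unfounded atoms therefore decides $\mathrm{SEL}(\mathcal O)$. ∎

### Theorem 3.1

*Proof.* Item 1 follows from Theorem 4.1 and Proposition 3.1. For item 2, we reduce 3SAT to $\mathrm{SEL}(\mathcal O)$.

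Use the notation of Definition 3.3. In a threat with $p'=q'$, we can make $w$ nonempty by going once more around a cycle through $e'$. Since $\mathcal O$ is not tame, we can therefore choose a threat in one of these cases:

1. The word $w$ is nonempty.
2. No threat of $\mathcal O$ has a nonempty word, $p'\in M'\setminus N'$, and $e$ precedes $e'$.
3. The word $w$ is empty, $p'\in M'\setminus N'$, $e'$ precedes $e$, and (T3) fails.

List $e,e'$ as $e_1,e_2$ so that $e_1$ precedes $e_2$, taking $e_1=e$ in Case 2 and $e_1=e'$ in Case 3. For $i=1,2$, choose a closed sequence of steps $\kappa_i$ with a *marked* occurrence of $e_i$ that is neither first nor last. Choose also a sequence $\kappa$ from the end of $\kappa_1$ to the start of $\kappa_2$.

**Construction.** A *lane* for a sequence of steps is a fresh path with the same role labels. Its individuals carry the corresponding configurations. A *block* consists of lanes sharing their two endpoints.

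Given a formula with $m$ clauses of three literals, put these blocks in series:

- for each variable, two lanes for $\kappa_1^{3m}$, one for each of its literals;
- one unmarked lane for $\kappa_1^{|Q|}$, called the *padding*;
- one unmarked lane for $\kappa$;
- for each clause, three lanes for $\kappa_2$, one for each literal occurrence.

The marked edges in variable lanes stand for $e_1$, and those in clause lanes for $e_2$. We call them $e$-edges and $e'$-edges accordingly, keeping the two kinds apart even if $e=e'$. No two of them share an endpoint, and none touches the end of a lane.

For $1\le k\le 3m$, *link* the marked edge in the lane of the $k$th literal occurrence with the $k$th marked edge in the variable lane of the complementary literal. For each link, add a fresh path labelled $w$ from the target of its $e$-edge to the source of its $e'$-edge. If $w$ is empty, identify these two individuals instead.

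The selection instance is as follows.

- The candidates are the lane edges.
- The given atoms include the edges of the $w$-paths and, at the last individual, the name in its configuration.
- If $p'\ne q'$, then $p'$ is also given at the target of every $e'$-edge.
- The name $p$ is forbidden at the source of every $e$-edge.
- The goal is the name in the first configuration, at the first individual.

**A satisfying assignment gives a solution.** Select the lanes of the true literals, the two unmarked lanes, and the lane of one true literal in each clause. They form a simple path that derives the goal and contains no linked pair.

Consider a derivation of a forbidden atom. Its starting individual carries no assertion, and has an outgoing edge only if it lies on the selected path. Along that path, the run stays outside the $M$-components, whereas all assertions on the path lie inside them. The derivation can leave the path only by a $w$-path. Such a path carries no assertions and ends at the source of an unselected $e'$-edge, where it cannot continue. So no forbidden atom has a derivation.

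**A solution gives a satisfying assignment.** Let $S$ be a solution. It suffices to show that $S$ contains a complete lane in every block. Indeed, choose one such lane per block. Then $p'$ holds at the target of every $e'$-edge on these lanes, either by assertion or because $p'=q'$ is derived along them. As $p\xrightarrow{rwr'}p'$ and $S$ is admissible, the lanes contain no linked pair. The variable lanes thus give a satisfying assignment.

Take a derivation of the goal in $D\cup S$. Call it *straight* if it never leaves a lane at a link. The run of a straight derivation stays inside the $N$-components. It therefore cannot end at the target of an $e'$-edge, and must end at the last individual. This gives a complete lane in every block.

*Case 1.* Suppose the derivation uses a $w$-path, and consider the last such use. It enters by the linked $e$-edge and leaves by the linked $e'$-edge.

If $p'\ne q'$, then $p'$ is asserted at the target of that $e'$-edge. If $p'=q'$, the only assertion is at the last individual. The rest of the walk follows lanes to it, so $q'$ holds at that target. Either way a forbidden atom is entailed. Hence the derivation is straight.

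In the remaining cases, $p'$ is asserted, so $S$ contains no linked pair. A derivation can change lanes at a link only from the lane of the $e'$-edge to the lane of the $e$-edge.

*Case 3.* A change leads from a variable lane to a clause lane, after which no further change is possible. At the change, the run is in the $N$-component of the source of $e'$. Since (T3) fails, it is outside the $M$-component of the target of $e$. It remains outside the $M$-components and cannot end at the last assertion, which is the only one still reachable. Hence the derivation is straight.

*Case 2.* A change leads from a clause lane back to a variable lane. All assertions lie in clause blocks, so the derivation first traverses a complete lane in every earlier block. It can reach the end of a clause block only by traversing a complete lane of that block. We are therefore done if it ends at the last individual.

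Suppose instead that it ends with $p'$ at the target of an $e'$-edge. It is not straight, so it traverses the padding at least twice. Let $N_0$ be the $N$-component at the start of $\kappa_1$.

In each traversal of the padding, the run repeats a name at the boundaries between copies of $\kappa_1$. Let $a$ be such a name in the first traversal, and $b$ one in the last. Then $a\in N_0$. No change occurs after the last traversal and $p'\notin N'$, so $b\notin N_0$. For a positive power $\ell$ of the label of $\kappa_1$ and a nonempty word $v$, we have

$$a\xrightarrow{\ell}a\xrightarrow{v}b\xrightarrow{\ell}b.$$

Put $M^*=\bigcup_{j\ge1}\ell^j\{b\}$. Then $b\in M^*$ and $\ell M^*\subseteq M^*$. Also $a\notin M^*$, because $N_0\ell\subseteq N_0$.

Turn the displayed run into a sequence of steps. All $N$-components are $Q$. The $M$-component is $Q$ before the final loop, $M^*$ at both ends of that loop, and $uM^*$ at an interior position with remaining label $u$.

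Since $a\xrightarrow{\ell^3}a$ and $a\notin M^*$, the first step of the $b$-loop threatens the last step of the $a$-loop via a nonempty word. This contradicts the assumption of Case 2.

The reduction is polynomial, and Proposition 3.1 completes the proof. ∎

### Theorem 4.1

*Proof.* For fixed $\mathcal O$, the numbers $c$ and $d$ and the number of signatures are constants. The algorithm therefore runs in polynomial time. It returns true only after verifying a solution.

Conversely, let $S$ be a solution of minimum size. If $|S|\le c+d$, the algorithm succeeds with $G=S$ and the empty list. Otherwise, $g=q_0(x_0)$ for some $q_0\in Q$. Let $\pi$ be a shortest derivation of $g$ in $D\cup S$. Write its edges as $r_k(x_k,x_{k+1})$ for $0\le k<m$, its run as $q_0,\dots,q_m$, and its final assertion as $q_m(x_m)$. By minimality, $S$ consists of the candidates used by $\pi$.

Let $M(x)$ be the set of names in $Q$ entailed at $x$ by $\mathcal O\cup D\cup S$. Put

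$$N_k=\{q_0\}r_0\cdots r_{k-1},\qquad H_k=r_k\cdots r_{m-1}\{q_m\},\qquad M_k=M(x_k).$$

Then $q_k\in N_k\cap H_k$ and $H_k\subseteq M_k$. Moreover, $rM(y)\subseteq M(x)$ for every edge $r(x,y)\in D\cup S$. Thus both $(q_k,N_k,M_k)_k$ and $(q_k,Q,H_k)_k$ describe sequences of steps.

Divide the positions into *zones*. The first zone starts at $0$. A zone starting at $k$ ends at the last position with the same quadruple $(q_k,N_k,H_k,M_k)$, and the next zone starts one position later. There are at most $c$ zones. In both sequences above, each zone is closed, so the steps inside it are recurrent.

Let $G\subseteq S$ consist of

- the candidate edges joining consecutive zones;
- the final assertion, if it is a candidate;
- the last $d$ candidate edges of $\pi$, in order of first occurrence.

Then $|G|\le c+d$, and every occurrence of a costly edge lies inside a zone.

**Claim 1.** *No costly edge occurs twice in $\pi$.*

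Suppose an edge with role $r$ occurs at positions $j<i$. The zone of $j$ gives a nonempty word $\ell$, starting with $r$, such that $q_j\xrightarrow{\ell}q_j$. Hence $q_j\xrightarrow{\ell^2r}q_{j+1}$.

If $q_j\notin H_i$, then step $i$ threatens step $j$ in $(q_k,Q,H_k)_k$ via a nonempty word, contrary to (T1). So $q_j\in H_i$. As $x_j=x_i$, deleting edges $j,\dots,i-1$ gives a shorter derivation, a contradiction.

It follows that $\pi$ has exactly $|S|-|G|$ costly edge occurrences.

**Claim 2.** *Let edges $i$ and $j$ of $\pi$ be costly, possibly with $i=j$. Suppose that*

$$p\xrightarrow{\,r_i\,w\,r_j\,}p',\qquad p\in Z(x_i),\quad p'\in Y(x_{j+1}).$$

*Then $w$ is empty, the zone of $j$ is strictly earlier than that of $i$, and $N_j\cap H_{i+1}\ne\emptyset$.*

Since $G\subseteq S$ and $S$ is admissible, we have $p\notin M_i$ and $p'\in M_{j+1}$.

Assume first that $p'\notin N_{j+1}$. Then step $i$ threatens step $j$ in $(q_k,N_k,M_k)_k$. Conditions (T1) and (T2) give the first two assertions. Now replace $M_k$ by $H_k$ at all positions after the zone of $j$. The result is still a sequence of steps with closed zones, and the threat persists because $p\notin H_i$. Condition (T3) gives $N_j\cap H_{i+1}\ne\emptyset$.

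It remains to exclude $p'\in N_{j+1}$. In that case, take a derivation $\tau$ of $p'(x_{j+1})$ in $D\cup G$. Edges $0,\dots,j$ of $\pi$, followed by $\tau$, derive the goal. By minimality, they use all of $S$. This has two consequences:

- Edge $i$ is not in $G$, so Claim 1 gives $i\le j$.
- Edge $j$ is not in $G$ and occurs only at position $j$. Hence the last $d$ candidate edges first occur after $j$, and $\tau$ must use all of them.

Write the individuals of $\tau$ as $y_0,y_1,\dots$ and its run as $p_0=p',p_1,\dots$. Since $\tau$ has at least $d$ edges, there are $a<b$ with

$$(p_a,M(y_a))=(p_b,M(y_b)).$$

Choose $q\in N_i$ with $q\xrightarrow{r_i\cdots r_j}p'$. Let $\ell$ be the label of the zone of $i$, read cyclically from position $i$. Then $N_i\ell=N_i$, so every name in $N_i$ has an $\ell$-predecessor in $N_i$. Following predecessors from $q$ until one repeats, we find $q^*$, $s\ge1$ and $s'\ge0$ with

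$$q^*\xrightarrow{\ell^s}q^*\xrightarrow{\ell^{s'}}q\xrightarrow{r_i\cdots r_j}p',$$

where $q^*=q$ if $s'=0$. Continue this run along $\tau$ to $p_b$.

Give each position the $N$-component $Q$. As its $M$-component, take $M(x)$ for the corresponding individual $x$, repeating the zone cyclically along the powers of $\ell$. The last name lies in its $M$-component. Since $rM(y)\subseteq M(x)$ along every edge, so do all earlier names. We have thus obtained a sequence of steps.

Its first step is a recurrent $r_i$-step whose source has $M$-component $M_i$. Its last step is recurrent and has target name $p_b$. The run from $p\notin M_i$ to $p'$, continued along $\tau$ to $p_b$, starts with $r_i$, ends with the role of that last step, and has at least three transitions. So the first step threatens the last via a nonempty word, contrary to (T1). This proves Claim 2.

The derivation $\pi$ gives a path through the vertices $(x_k,N_k,H_k)$ of the search graph. Let $v_t$ and $v'_t$ be the endpoints of zone $t$, and let $\Sigma_t$ be the set of signatures of its costly arcs. Claim 2 refers only to signatures and zones. It therefore applies to any costly arcs with signatures in these sets, where an arc with a signature in $\Sigma_t$ is regarded as belonging to zone $t$.

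**Claim 3.** *Let $X$ be a set of edges of costly arcs with signatures in $\bigcup_t\Sigma_t$. Then $G\cup X$ is admissible iff $X$ contains no clash.*

A clash clearly entails a forbidden atom. Conversely, suppose that a forbidden atom is entailed. Every single candidate is admissible, so this is a concept atom with a derivation in $D\cup G\cup X$. As $G$ is admissible, the derivation uses a costly edge.

If it has exactly one costly occurrence $r(x,y)$, then $p\xrightarrow{r}p'$ for some $p\in Z(x)$ and $p'\in Y(y)$. An edge of $\pi$ with the same signature would then make $S$ inadmissible.

So there are at least two costly occurrences. The first and the last satisfy the hypothesis of Claim 2, with $w$ the label between them. Hence $w$ is empty, and they form a clash. This proves Claim 3.

**The exchange argument.** Run the algorithm with this $G$ and these triples. Let $\pi_t$ be the path in the search graph obtained from $\pi$ by replacing its first $t$ zones with the paths found in line 2. We show by induction that $\pi_t$ exists, has at most $|S|-|G|$ costly arcs, and contains no clash. For $t=0$, this follows from Claims 1 and 3.

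Assume it for $t-1$. The original zone $t$ is an eligible path in line 2, because $\pi_{t-1}$ has no clash. Thus $\pi_t$ exists and has no more costly arcs than $\pi_{t-1}$.

Consider any clash in $\pi_t$, with its first edge at position $i$ and its second at position $j$. By Claim 2, the zone of $j$ is strictly earlier than that of $i$. One of the two is zone $t$, since $\pi_{t-1}$ has no clash. Line 2 excludes clashes between zone $t$ and earlier zones. Hence $j$ lies in zone $t$ and $i$ in a later zone.

Suppose that a clash exists, and choose one with $j$ least. Edge $i$ ends at the individual where edge $j$ starts, so deleting positions $j,\dots,i$ leaves a walk in $D\cup C$. Let $u$ be the label before $j$ and $v$ the label after $i$.

By the definition of the search graph, the $N$-component before arc $j$ is $\{q_0\}u$, and the $H$-component after arc $i$ is $v\{q_m\}$. They meet by Claim 2. The remaining walk therefore derives the goal.

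This walk contains no clash. Indeed, the second edge of any clash in $\pi_t$ lies in zone $t$ at a position at least $j$, and all these positions were deleted. By Claim 3, its costly edges together with $G$ form a solution. This solution has fewer than $|S|$ atoms, a contradiction.

The induction is complete. After the last zone, the path derives the goal and has no clash. So $G\cup X$ is a solution, and the algorithm returns true. ∎

The last two proofs use the following form of 3SAT. Given $n\ge2$ clauses, with disjoint sets $L_1,\dots,L_n$ of literal occurrences, choose one occurrence from each set so that no two are complementary.

### Theorem 5.1

*Proof.* Consider the tree-shaped sets of atoms, with edges directed away from the root, that entail $B$ at the root and are inclusion-minimal with this property. Call them *minimal trees*. Lutz and Sabellek (2022) prove that their outdegree is bounded in terms of $\mathcal O$, and that $B(x)$ is rewritable into linear Datalog if their pathwidth is bounded.

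Call a node a *twig* if it has children and all of them are leaves. Deleting the leaves of a tree with $k\ge1$ twigs gives a tree with $k$ leaves, so the pathwidth is bounded in terms of $k$. Under our hypothesis, minimal trees therefore have arbitrarily many twigs.

We first show how to construct such trees efficiently. The *type* of a subtree is the set of subconcepts of $\mathcal O$ entailed at its root. In $\mathcal{EL}$, a subtree affects the nodes above it only through its type. Its *profile* consists of its type and the set of types obtained by deleting one of its atoms. There are finitely many profiles. Replacing a subtree by one with the same profile preserves the profiles above it, and hence preserves being a minimal tree.

In a minimal tree with sufficiently many twigs, descend from the root to a twig, always choosing a child with the most twigs in its subtree. This number falls by at most a constant factor at each move. Thus two nodes on the path have the same profile and different numbers of twigs. Repeating the part between them $n$ times gives, in polynomial time, a minimal tree $D_0$ with at least $n$ twigs.

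Choose twigs $v_1,\dots,v_n$ and an edge $h_i$ leaving each $v_i$. For every $\lambda\in L_i$, make a fresh copy of the subtree at $v_i$, with root $\lambda$. Its copy $h_\lambda$ of $h_i$ is a candidate, and its other atoms are given.

For nonempty sets $L'_i\subseteq L_i$, a *tester* is a fresh, given copy of the rest of $D_0$ in which the edge into each $v_i$ is replaced by edges into all members of $L'_i$. We claim that $B$ holds at its root iff, for every $i$, some $h_\lambda$ with $\lambda\in L'_i$ is selected.

If the condition holds, $D_0$ maps homomorphically into the given and selected atoms, with its root mapped to that of the tester. If it fails for $i$, the part reachable from the root of the tester maps to $D_0\setminus\{h_i\}$. Only this part affects entailment at that root, so minimality proves the claim.

Take as the goal $B$ at the root of a tester with all $L'_i=L_i$. For each complementary pair $\lambda\in L_i$, $\mu\in L_j$ with $i<j$, add a tester with $L'_i=\{\lambda\}$, $L'_j=\{\mu\}$ and all other sets full. Forbid $B$ at its root. By the claim, a solution exists iff the formula is satisfiable. Now apply Proposition 3.1. ∎

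### Theorem 5.2

*Proof.* In $\mathcal{EL}^+$, a set of atoms entails $r(x,y)$ iff it contains a walk from $x$ to $y$ with label in $L(r)$. This holds because anonymous individuals in the canonical model have no edges back to named ones.

Choose $r$ with $L(r)$ infinite. This language is context-free. By the pumping lemma, we can construct in polynomial time a word $w\in L(r)$ of length $m\ge2n$.

Take a path $x_0,\dots,x_m$ labelled $w$. For $1\le i\le n$, replace $x_{2i-1}$ by the members of $L_i$, each with copies of its two incident edges. All edges of this graph are candidates, and the goal is $r(x_0,x_m)$.

For each $\lambda\in L_i$, add two fresh given paths. One leads from a new individual $u_\lambda$ to $\lambda$ and is labelled by the first $2i-1$ letters of $w$. The other leads from $\lambda$ to a new individual $v_\lambda$ and is labelled by the remaining letters. Forbid $r(u_\lambda,v_\mu)$ whenever $\lambda\in L_i$ and $\mu\in L_j$ are complementary and $i<j$.

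A solution contains a path from $x_0$ to $x_m$, which passes through one member of each $L_i$. If two of these, $\lambda$ and then $\mu$, were complementary, there would be a walk labelled $w$ from $u_\lambda$ to $v_\mu$. So the formula is satisfiable.

Conversely, select the path through a choice of occurrences with no complementary pair. It entails the goal. For $\lambda\ne\mu$, a walk from $u_\lambda$ to $v_\mu$ needs a selected edge leaving $\lambda$ and one entering $\mu$, so both must have been chosen. Hence no forbidden atom is entailed. Proposition 3.1 completes the proof. ∎
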